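# Utility maximization under delay constraints without signaling in product-form networks

Claude

*Autonomous unpublished manuscript*

**Abstract** In Stolyar (Queueing Systems 54 (2006) 203–220) network utility is maximized subject to bounds on average end-to-end delays. The links know their delay functions and exchange signaling messages with the sources. We show that in open product-form networks, such as FIFO networks with Poisson sources and exponential servers, a common clock can replace both the messages and the computations of the links. All sources perturb their rates at once, in proportion to their own multipliers. Since the Jacobian of the mean delays is symmetric, the change that a source sees in its own delay gives its price.

Given a feasible starting point and regularity conditions, we prove that the resulting algorithm, driven by the actual queueing process, spends most of its time near the Kuhn–Tucker points. This holds for smooth problems whose utilities and constraints are local to the sources, and gives asymptotic optimality for convex ones. If in addition the utility is strongly concave, a variant has error $O(T^{-1/2}\log^{10}T)$ at a given horizon $T$. Up to the logarithms, this cannot be improved even by a centralized controller that does not know the capacities. For a broad class of bandwidth sharing policies, we also prove that the symmetry holds for all mean job sizes only if the policy is balanced.

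**Keywords** Queueing networks · Congestion control · Delay constraints · Primal-dual algorithm · Product form · Reciprocity

**AMS Subject Classifications:** 90B15 · 60K25 · 90C25 · 68M12

## 1 Introduction

This paper starts from [16], where Stolyar extended the greedy primal-dual (GPD) algorithm to convex constraints on average rates. The network application in [16] is the problem

$$\max_{x\in V}\sum_n H_n(x_n)\quad\text{subject to}\quad D_n(x)\le d_n\ \text{ for all } n, \tag{1}$$

where $x_n$ is the rate of flow $n$ and $D_n(x)$ is its mean end-to-end delay. Each source can maintain a multiplier $q_n$ for its own constraint. To adjust its rate, however, source $m$ needs the *price*

$$W_m=\sum_n q_n\frac{\partial D_n}{\partial x_m}(x), \tag{2}$$

which involves the multipliers and delay slopes of all the flows it meets. In Section 7.2.2 of [16] the network assembles this price. Messages carry the multipliers to the links, and each link, knowing its own delay function, adds a contribution. We ask whether (1) can be solved *end to end*, by sources that see only their own packets, over links that only forward them.

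For link capacity constraints the answer is positive, because delay itself can serve as the price [11, 13, 19]. For delay constraints, the optimal algorithms known to us use explicit messages [7, 16]. So do the classical algorithms for minimum delay routing [6] and loss networks [10].

There is also negative evidence. Jaffe [8] proved that a natural class of decentralized flow control algorithms cannot maximize the ratio of network throughput to delay. Agents that use only their own sensitivities settle at a Nash equilibrium [20]. General model-free methods reach the social optimum by exchanging observed costs [17] or, for finite action sets, by random search [12].

Our approach rests on the *reciprocity* relation

$$\frac{\partial D_n}{\partial x_m}=\frac{\partial D_m}{\partial x_n}, \tag{3}$$

which holds for the delay functions of [16] and in product-form networks generally. It turns (2) into

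$$W_m=\lim_{\delta\to0}\frac{D_m(x+\delta q)-D_m(x-\delta q)}{2\delta}. \tag{4}$$

Each source can apply its own component of the perturbation $\pm\delta q$, and source $m$ can measure $D_m$. The queues then compute all the prices at once, however many flows there are.

Both ingredients have precedents. Reciprocity is known in product-form theory; see [18] for loss systems. Reading a gradient from the response of a symmetric system to a small nudge is the idea of equilibrium propagation in neural networks [14]. It is also related to the adjoint network method in power control [15]. Our update rules are of the standard Frank–Wolfe and Arrow–Hurwicz types, with Kiefer–Wolfowitz differences. To our knowledge, the use of (4) to remove signaling from queueing network control is new, as are the following results.

- Consider a product-form network satisfying a uniform stability condition, which we verify for FIFO networks with arbitrary routes. Assume a feasible starting point and non-degeneracy and compactness conditions. An end-to-end algorithm then spends most of its time near the Kuhn–Tucker points of any smooth problem with local utilities and constraints (Theorem 1). In particular, it is asymptotically optimal for (1), with the delays of real queues in place of postulated cost functions.
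- For convex problems with strongly concave utility, a variant has error $T^{-1/2}$ up to logarithms (Theorem 2). A centralized controller that does not know the capacities cannot improve this order (Proposition 1). The same order is known for GPD-type algorithms with known gradients and linear constraints [21].
- Among the bandwidth sharing policies of Section 6.2, reciprocity for all mean job sizes characterizes the balanced, or insensitive, ones (Theorem 3). Some structure is also necessary for any method: at a priority link, no end-to-end algorithm is optimal.

The sources are assumed to be cooperative and to share a clock. They need no identities and no knowledge of the topology, the capacities or each other. As in [16], the benchmark is the best vector of constant rates. Unlike [16], we represent the access channel of a source only by a rate region known to that source. The bounds are asymptotic, with constants that depend on the network.

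Section 2 gives notation and Section 3 describes two examples. Section 4 contains the model, the algorithms and Theorems 1 and 2, which are proved in Section 5. Section 6 treats the limits of end-to-end control. In Section 7 we return to the examples.

## 2 Basic notation

We write $x\cdot y$ for the scalar product, $\|x\|$ for the Euclidean norm, and $e_n$ for the $n$-th unit vector. The distance from $x$ to a set $A$ is $\rho(x,A)$, and $\Pi_V$ is the projection onto a convex set $V$. Vector inequalities and positive parts $x^+$ are componentwise.

The horizon $T$ is large, and $\omega\doteq\log T$. Positive constants $C$ and $\alpha$ may change from line to line. They depend on the network and the problem, but not on $T$. All $o(\cdot)$ bounds are deterministic. A quantity is *negligible* if it is at most $Ce^{-\alpha\omega^2}$ in absolute value, and an event is negligible if its probability is.

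## 3 Motivating examples

### 3.1 Example 1

This is the wireline network of [16, Section 3.2], with its queues modeled explicitly. Link $\ell$ is a FIFO server with independent exponential service times of rate $c_\ell$. Packets of flow $n$ enter as a Poisson process of rate $x_n$ and follow a fixed route $\mathcal R(n)$ of distinct links. The routes are otherwise arbitrary. If the total rate $x^{(\ell)}$ at each link is less than $c_\ell$, then by [9, Chapter 3] the mean delays are

$$D_n(x)=\sum_{\ell\in\mathcal R(n)}\frac1{c_\ell-x^{(\ell)}}. \tag{5}$$

The problem is (1), where the $H_n$ are concave and twice continuously differentiable, and $V$ is a product of compact intervals in $(0,\infty)$. We assume that the vector of minimal rates satisfies the constraints strictly.

The following argument, in the spirit of [8], shows the difficulty. Take one link and utilities $a_n\log x_n$. Suppose a source decides whether to keep its rate from $a_n$, $d_n$, $x_n$, and the dependence of its delay on its own rate. The last item reveals only the spare capacity $s$ of the link.

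Whenever $1/s<d_n$, the same local picture occurs at the optimum of another instance. That instance has capacity $x_n+1+s$ and a single competitor, with weight $a_n/x_n$, delay bound $1/s$ and optimal rate $1$. Hence a rule of this kind that rests at every optimum also rests at every strictly feasible allocation.

### 3.2 Example 2

In the same network, let the utility depend on delay directly:

$$\max_{x\in V}\ \sum_n\big[\log x_n-\theta_n\log D_n(x)\big],\qquad\theta_n>0. \tag{6}$$

For $\theta_n=1$ this maximizes the product of the *powers* $x_n/D_n$ of the flows (cf. [1]). A source that maximizes its own term ignores the delay it causes to the others.

## 4 The model and main results

### 4.1 Product-form networks

There are $N$ flows. The network state $Z(t)$ takes values in a countable set. A state $z$ determines the number $z_n$ of flow $n$ customers present, and $|z|\doteq\sum_n z_n$. Exactly one state, denoted $0$, has $|z|=0$.

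Flow $n$ offers customers as a Poisson process with controlled rate $\lambda_n$. The total $|Z|$ can increase only when a customer is offered, and then by at most one. A customer offered to the empty network is admitted. While $\lambda$ is constant, $Z$ evolves as a Markov chain. We assume that the following holds on an open set $\Lambda\subseteq(0,\infty)^N$.

**(A1)** For $\lambda\in\Lambda$ the chain is irreducible and positive recurrent, with stationary distribution

$$\pi_\lambda(z)=\frac{\Phi(z)}{\Gamma(\lambda)}\prod_n\lambda_n^{z_n}.$$

Here $\Phi$ does not depend on $\lambda$, and $\Phi(z)\ge a^{|z|}$ for some $a>0$.

**(A2)** Let $\sigma$ be the hitting time of $0$. On each compact subset of $\Lambda$ we have $E_z\sigma\le C(1+|z|)$ for all $z$.

Define

$$D_n(\lambda)\doteq\frac1{\lambda_n}\sum_z z_n\pi_\lambda(z)=\frac{\partial}{\partial\lambda_n}\log\Gamma(\lambda). \tag{7}$$

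By Little's law, this is the mean time in the network per offered customer. The power series $\Gamma$ converges on the open set $\Lambda$. Therefore $D$ is smooth and positive there, and (3) holds.

### 4.2 Optimization problem

The flows are partitioned among *sources* $i$. We write $x^i$ for the part of a vector $x$ that belongs to source $i$. This source has a compact convex set $V_i$ of strictly positive rate vectors. It also has a utility $H_i(x^i,y^i)$ and finitely many constraint functions $g_j(x^i,y^i)$, where $y^i$ stands for its delays. These functions are twice continuously differentiable for positive arguments.

Put $V=\prod_iV_i$ and $H=\sum_iH_i$, and let $g$ be the vector of all constraint functions. With

$$U(x)\doteq H(x,D(x)),\qquad G(x)\doteq g(x,D(x)),$$

the problem is

$$\max_{x\in V\cap\Lambda}U(x)\quad\text{subject to}\quad G(x)\le0. \tag{8}$$

We make two assumptions about it.

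**(B1)** A feasible point $x^\circ$ is given. For every real $b$, the set $\{x\in V\cap\Lambda: U(x)-\frac12\|G(x)^+\|^2\ge b\}$ is compact.

**(B2)** For every feasible $x$ there is $v\in V$ such that $G_j(x)+\nabla G_j(x)\cdot(v-x)<0$ for all $j$.

The compactness in (B1) says that approaching overload is costly. For convex $G_j$, (B2) follows from strict feasibility, which is the non-degeneracy condition of [16].

A feasible $x$ is a *Kuhn–Tucker point* if, for some $q\ge0$ with $q\cdot G(x)=0$,

$$\nabla(U-q\cdot G)(x)\cdot(v-x)\le0\quad\text{for all }v\in V.$$

Let $V^{KT}$ be the set of such points, $V^*$ the set of optimal solutions, and $U^*$ the optimal value. By (B1), $V^*$ is non-empty. By (B2) and the Kuhn–Tucker theorem, $V^*\subseteq V^{KT}$.

### 4.3 End-to-end algorithms

Source $i$ knows $V_i$, its own utility and constraint functions, its part of $x^\circ$, the time and the horizon $T$. It observes $Z_n(t)$ for its own flows only. In Example 1, this means that it knows when its packets are delivered. The network is empty at time $0$.

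Time is divided into *periods* of length $\tau$, in each of which the rates $\lambda$ are constant. The *measurement* of a period is

$$Y_n=\frac1{\lambda_n\tau}\int Z_n(t)\,dt,$$

with the integral taken over the period. Let $L(x,y,q)\doteq H(x,y)-q\cdot g(x,y)$. Given the current $x\in V$, a *frame* consists of three periods and proceeds as follows.

1. Offer rates $x$ and measure $Y$. With the multipliers $q$ specified below, set $u=\nabla_yL(x,Y,q)$.
2. Offer rates $x+\delta u$ and measure $Y^{\uparrow}$. Then offer rates $x-\delta u$ and measure $Y^{\downarrow}$.
3. Compute

$$w=\nabla_xL(x,Y,q)+\frac{Y^{\uparrow}-Y^{\downarrow}}{2\delta}. \tag{9}$$

The perturbed rates may leave $V$ slightly, but the average rate over the frame is $x$. From now on, a subscript $k$ refers to frame $k=0,\dots,K-1$.

**Algorithm 1.** Let $K=\lceil T^{1/5}\rceil$, $\tau=T/(3K)$, $\delta=1/K$ and $\beta=K^{-2/3}$. Start from $x_0=x^\circ$. In frame $k$ use $q_k=\omega\,g(x_k,Y_k)^+$, and then set

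$$x_{k+1}=(1-\beta)x_k+\beta v_k,\qquad v_k\in\arg\max_{v\in V}w_k\cdot v.$$

**Algorithm 2.** Run Algorithm 1 with horizon $\sqrt T$, and call its final point $x_0$. Divide the remaining time into $K=\lceil\sqrt T/\omega^6\rceil$ equal frames. Let $\delta=T^{-1/4}$ and $q_0=0$, and set

$$x_{k+1}=\Pi_V(x_k+\gamma_kw_k),\qquad q_{k+1}=[q_k+\eta\,g(x_k,Y_k)]^+, \tag{10}$$

where $1/\gamma_k=\omega^4+k/\omega$ and $\eta=\omega^{-3}$.

Since $L$ is a sum over sources and $V$ is a product, every operation is local to a source. No parameter depends on the network. If a step is undefined because a rate or a measurement is not positive, the source keeps its variables and offers $x^i$. The proofs show that this event is negligible.

### 4.4 Asymptotic optimality

**Theorem 1.** *Assume* (A1), (A2), (B1) *and* (B2). *There are numbers $\epsilon_T\to0$ such that, under Algorithm 1, the following holds outside a negligible event. The offered rates $\lambda(t)$ stay in a fixed compact subset of $\Lambda$, and each measurement is within $\epsilon_T$ of the corresponding $D(\lambda)$. Moreover:*

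(i) *$\rho(\lambda(t),V^{KT})\le\epsilon_T$ for all $t\in[0,T]$ outside a set of measure at most $\epsilon_TT$.*

(ii) *If every Kuhn–Tucker point is optimal, then $\rho(\lambda(t),V^*)\le\epsilon_T$ for all $t\in[\epsilon_TT,T]$.*

The next theorem concerns realized performance, including the cost of start-up and probing. Let $X_n$ be the number of flow $n$ customers offered in $[0,T]$, divided by $T$. Their empirical mean delay is

$$S_n\doteq\frac1{TX_n}\int_0^TZ_n(t)\,dt.$$

**Theorem 2.** *Assume* (A1), (A2), (B1) *and* (B2). *Suppose that* (8) *has exactly one Kuhn–Tucker point $x^*$. Suppose also that, in a neighborhood of $x^*$, $U$ is strongly concave and all $G_j$ are convex. Then under Algorithm 2, outside a negligible event,*

$$U(X)\ge U^*-C\epsilon,\qquad G_j(X)\le C\epsilon\ \text{ for all }j,\qquad\|S-D(X)\|\le C\epsilon,$$

*where $\epsilon=T^{-1/2}\log^{10}T$.*

Neither strict complementarity nor uniqueness of the multipliers is required.

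## 5 Proofs of Theorems 1 and 2

We first estimate the errors in one period and in one frame. These estimates hold only while the rates stay in a compact subset of $\Lambda$, a set that the sources do not know. Both proofs therefore include an induction showing that the rates do stay there.

### 5.1 Accuracy of the measurements

Fix a compact set $\mathcal K\subset\Lambda$. Call a period *admissible* if its length $\tau$ is in $[\sqrt T,T]$, its rates $\lambda$ are in $\mathcal K$, and its initial state satisfies $|z|\le\omega^2$.

**Lemma 1.** *For an admissible period $[0,\tau]$, let $\mathcal E$ be the event that*

$$|Z(\tau)|\le\omega^2\quad\text{and}\quad\|Y-D(\lambda)\|\le\omega/\sqrt\tau.$$

*Uniformly over admissible periods, the complement of $\mathcal E$ is negligible and*

$$\big\|E[(Y-D(\lambda))1_{\mathcal E}]\big\|\le C\omega^6/\tau.$$

*Proof.* Choose $\theta>1$ with $\theta\mathcal K\subset\Lambda$. The stationary mean of $\theta^{|Z|}$ is $\Gamma(\theta\lambda)/\Gamma(\lambda)\le C$. By stationarity and (A1),

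$$P_z(|Z(t)|\ge r)\le\frac{\pi_\lambda\{z':|z'|\ge r\}}{\pi_\lambda(z)}\le Ce^{C|z|-\alpha r}.$$

Between integer times, $|Z|$ grows by at most a Poisson variable with bounded mean. Hence

$$P_z\Big(\sup_{s\le t}|Z(s)|\ge r\Big)\le C(1+t)e^{C|z|-\alpha r}. \tag{11}$$

Let $r\ge1$. By (A2), from any state with fewer than $r$ customers the chain hits $0$ within time $Cr$ with probability at least $1/2$. Apply this to successive subintervals of $[0,r^2]$ and use (11). We obtain

$$P_z\Big(\sigma>r^2\ \text{ or }\ \sup_{s\le\sigma}|Z(s)|\ge r\Big)\le Ce^{C|z|-\alpha r}. \tag{12}$$

Taking $r$ to be a large multiple of $\omega^2$ shows that $\{\sigma>\tau\}$ is negligible. The bound on $|Z(\tau)|$ then follows from (11), applied from time $\sigma$.

After $\sigma$, the path splits into i.i.d. cycles. Each consists of an exponential idle time and a busy period started by one customer. Let $R_0$ be the integral of $1+|Z|$ over $[0,\sigma]$, and $R_m$ its integral over cycle $m\ge1$. By (12),

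$$P(R_0>3r^3)\le Ce^{C|z|-\alpha r},\qquad P(R_m>3r^3)\le Ce^{-\alpha r}. \tag{13}$$

Fix $n$, and let $\xi_m$ be the integral of $Z_n-\lambda_nD_n(\lambda)$ over cycle $m$. The $\xi_m$ are i.i.d. with $|\xi_m|\le CR_m$. They have mean zero, by the regenerative formula for $\pi_\lambda$.

Let $\nu$ be the number of cycles that begin in $[0,\tau]$. It exceeds the number of offered customers by at most one. So $E\nu\le C\tau$, and $\nu\le C\tau$ outside a negligible event. Also, $\{\nu\ge m\}$ is independent of cycle $m$. We have

$$\lambda_n\tau\,(Y_n-D_n(\lambda))=\sum_{m=1}^{\nu}\xi_m+\xi',\qquad|\xi'|\le C\max_{0\le m\le\nu}R_m.$$

By (13) and Wald's identity, $E\sum_{m=0}^{\nu}R_m1\{R_m>C\omega^6\}$ is negligible when $C$ is large. Thus $E|\xi'|\le C\omega^6$, and $|\xi'|\le C\omega^6$ outside a negligible event. Wald's identity also gives $E\sum_{m=1}^\nu\xi_m=0$. Therefore

$$|EY_n-D_n(\lambda)|\le C\omega^6/\tau.$$

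Next, truncate the $\xi_m$ at $C\omega^6$. This changes their mean negligibly, and changes one of the first $C\tau$ of them only on a negligible event. Their variance is bounded, and $\tau\ge\omega^{14}$ for large $T$. Bernstein's maximal inequality then shows that, for each fixed $a>0$, the event

$$\max_{k\le C\tau}\Big|\sum_{m=1}^k\xi_m\Big|>a\omega\sqrt\tau$$

is negligible. Choosing $a$ small proves that the complement of $\mathcal E$ is negligible.

Finally, $\|Y\|$ is at most $C$ times the sum of $|z|$ and the number of offered customers, so $E\|Y\|^2\le CT^2$. By the Cauchy–Schwarz inequality, inserting $1_{\mathcal E}$ changes the mean of $Y-D(\lambda)$ negligibly. □

There are at most $T$ periods. So, outside one negligible event, $\mathcal E$ occurs in every admissible period. We discard that event. Since $\mathcal E$ controls the initial state of the next period, *all periods are admissible for as long as the rates stay in $\mathcal K$.*

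**Lemma 2.** *Consider a frame in which the segment joining $x-\delta u$ and $x+\delta u$ lies in $\mathcal K$. Let $\zeta,\zeta^{\uparrow},\zeta^{\downarrow}$ be the errors $Y-D(\lambda)$ of its three periods, and suppose $\|\zeta\|=o(1)$. Then*

$$\Big\|w-\nabla(U-q\cdot G)(x)-\frac{\zeta^{\uparrow}-\zeta^{\downarrow}}{2\delta}\Big\|\le C(1+\|q\|)\|\zeta\|+C\delta(1+\|q\|)^2. \tag{14}$$

*Proof.* By the chain rule and then (3),

$$\frac{\partial(U-q\cdot G)}{\partial x_m}=\frac{\partial L}{\partial x_m}+\sum_n\frac{\partial L}{\partial y_n}\frac{\partial D_n}{\partial x_m}=\frac{\partial L}{\partial x_m}+\nabla D_m(x)\cdot\nabla_yL,$$

with the derivatives of $L$ taken at $(x,D(x),q)$. Replacing $D(x)$ by $Y$ changes these derivatives by at most $C(1+\|q\|)\|\zeta\|$. By Taylor's formula,

$$\frac{D_m(x+\delta u)-D_m(x-\delta u)}{2\delta}=\nabla D_m(x)\cdot u+O(\delta\|u\|^2).$$

Since $\|u\|\le C(1+\|q\|)$, comparison with (9) gives (14). □

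### 5.2 Proof of Theorem 1

Define

$$F(x)=U(x)-\frac\omega2\|G(x)^+\|^2,\qquad p(x)=\omega G(x)^+,\qquad\psi(x)=\max_{v\in V}\nabla F(x)\cdot(v-x).$$

Then $\nabla F=\nabla U-\sum_jp_j\nabla G_j$, and $\psi\ge0$ on $V\cap\Lambda$.

Let $\mathcal K_0$ be the compact set in (B1) with $b=U(x^\circ)-1$. Choose $r>0$ so that its closed $r$-neighborhood $\mathcal K$ lies in $\Lambda$. Every $x\in V\cap\Lambda$ with $F(x)\ge b$ belongs to $\mathcal K_0$. On each ball of radius $r$ centered in $\mathcal K_0$, the gradient $\nabla F$ is $C\omega$-Lipschitz.

*The rates stay in $\mathcal K$.* Suppose that $x_k\in\mathcal K_0$ and all earlier periods were admissible. Then $\|q_k\|$ and $\|u_k\|$ are at most $C\omega$. So $x_k\pm\delta u_k$ and $x_{k+1}$ are within $o(1)$ of $x_k$, and all three periods of the frame are admissible.

Since $\tau\ge\alpha K^4$, the three measurement errors are at most $C\omega/K^2$. In particular, $\|q_k-p(x_k)\|\le C\omega^2/K^2$. Lemma 2 gives $\|w_k-\nabla F(x_k)\|\le C\omega^2/K$, and hence

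$$F(x_{k+1})\ge F(x_k)+\beta\psi(x_k)-C\beta\omega^2/K-C\omega\beta^2. \tag{15}$$

Over $K$ frames, the last two terms sum to $o(1)$. As $F(x_0)=U(x^\circ)$, induction gives $F(x_k)\ge b$ and $x_k\in\mathcal K_0$ for all $k\le K$. This proves the opening assertions of the theorem.

*Most frames are nearly stationary.* Summing (15) gives $\beta\sum_k\psi(x_k)\le C$. Hence $\psi(x_k)\le K^{-1/6}$ in all but at most $CK^{5/6}$ frames.

Let $T\to\infty$ along any sequence, and take points $x\in\mathcal K_0$, depending on $T$, with $F(x)\ge b$ and $\psi(x)\le K^{-1/6}$. Pass to a subsequence on which $x\to\bar x$. Since $\omega\|G(x)^+\|^2\le C$, the point $\bar x$ is feasible.

Take $v$ from (B2) at $\bar x$. For large $T$, $p_j(x)>0$ only if $G_j(\bar x)=0$. For such $j$ we have $\nabla G_j(x)\cdot(v-x)\le-\alpha$. Thus

$$\alpha\sum_jp_j(x)\le\psi(x)-\nabla U(x)\cdot(v-x)\le C.$$

So $p(x)$ is bounded, and each of its limit points is a Kuhn–Tucker multiplier for $\bar x$. Moreover,

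$$F(x)=U(x)-\frac{\|p(x)\|^2}{2\omega}\to U(\bar x).$$

The sequence was arbitrary, so $\rho(x,V^{KT})=o(1)$ uniformly over such points. This proves (i).

Under the hypothesis of (ii), the same argument gives $F(x)=U^*+o(1)$ uniformly over such points. One of them occurs among the first $CK^{5/6}+1$ frames. By (15), $F(x_k)\ge U^*-o(1)$ for all later $k\le K$. For these $k$ we have $U(x_k)\ge U^*-o(1)$ and $\|G(x_k)^+\|=o(1)$. Compactness of $\mathcal K_0$ gives $\rho(x_k,V^*)=o(1)$. □

### 5.3 Proof of Theorem 2

The point $x^*$ is the unique optimum. Let $q^*$ be a multiplier for it. Let $\mathcal K\subset\Lambda$ be a closed ball of radius $r$ about $x^*$, on which $U$ is $\kappa$-strongly concave and the $G_j$ are convex. Put $\Delta_k=x_k-x^*$. By Section 5.2, outside a negligible event, the start-up ends with $\|\Delta_0\|=o(1)$ and at most $\omega^2$ customers.

For the remaining periods, set $\zeta=(Y-D(\lambda))1_{\mathcal E}$ if the period is admissible, and $\zeta=0$ otherwise. This defines the errors on the whole probability space. Since $\tau\ge\omega^6\sqrt T/4$, Lemma 1 and the choice of $K$ give

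$$\|\zeta\|\le\delta,\qquad\|E[\zeta\mid\text{past}]\|\le C\delta^2,\qquad K\delta^2\le2\omega^{-6}. \tag{16}$$

Call $k$ *regular* if $\|\Delta_k\|\le r/2$ and $\|q_k\|\le\sqrt\omega$. Index $0$ is regular. While the indices are regular, $\|u_k\|\le C\sqrt\omega$ and all periods are admissible. Write

$$f_k=w_k-\nabla(U-q_k\cdot G)(x_k),\qquad h_k=g(x_k,Y_k)-G(x_k).$$

By (14) and (16), in these frames $\|w_k\|^2\le C\omega$ and $\|h_k\|\le C\delta$.

*Step 1: one frame.* The projection $\Pi_V$ is non-expansive. Together with strong concavity of $U$ and convexity of the $G_j$, this gives

$$\begin{aligned}\frac{\|\Delta_{k+1}\|^2-\|\Delta_k\|^2}{2\gamma_k}\le{}&U(x_k)-U^*-\frac\kappa2\|\Delta_k\|^2-q_k\cdot(G(x_k)-G(x^*))\\&+f_k\cdot\Delta_k+C\omega\gamma_k.\end{aligned}$$

Let $p$ be either $0$ or $q^*$. In both cases $p\cdot G(x^*)=0$ and $p=[p+\eta G(x^*)]^+$. Comparing this with (10),

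$$\frac{\|q_{k+1}-p\|^2-\|q_k-p\|^2}{2\eta}\le(q_k-p)\cdot(G(x_k)-G(x^*)+h_k)+C\eta(\|\Delta_k\|^2+\delta^2).$$

Define

$$B_k=\frac{\|\Delta_k\|^2}{2\gamma_{k-1}}+\frac{\|q_k-p\|^2}{2\eta},$$

using the formula for $\gamma_k$ also at $k=-1$. Add the two inequalities and note that $1/\gamma_k-1/\gamma_{k-1}=1/\omega$. We obtain

$$\begin{aligned}B_{k+1}-B_k\le{}&U(x_k)-p\cdot G(x_k)-U^*-\Big(\frac\kappa2-o(1)\Big)\|\Delta_k\|^2\\&+f_k\cdot\Delta_k+(q_k-p)\cdot h_k+C\omega\gamma_k+C\delta^2.\end{aligned}\tag{17}$$

*Step 2: the accumulated errors.* Since $\sum_k\gamma_k\le C\omega^2$, the last two terms of (17) sum to at most $C\omega^3$.

Let $\chi_k$ be $(\zeta_k^{\uparrow}-\zeta_k^{\downarrow})/(2\delta)$ minus its conditional mean at the start of frame $k$. Then $\|\chi_k\|\le2$. By (14) and (16), $\|f_k-\chi_k\|\le C\omega\delta$, so

$$(f_k-\chi_k)\cdot\Delta_k\le\frac\kappa{16}\|\Delta_k\|^2+C\omega^2\delta^2.$$

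By Hoeffding's lemma,

$$\exp\Big(a\sum_{m<k}\chi_m\cdot\Delta_m-2a^2\sum_{m<k}\|\Delta_m\|^2\Big)$$

is a supermartingale. Take $a=\kappa/32$. By the maximal inequality, outside a negligible event,

$$\sum_{m<k}\chi_m\cdot\Delta_m\le\frac\kappa{16}\sum_{m<k}\|\Delta_m\|^2+C\omega^2\quad\text{for all }k.$$

By Taylor's formula, $(q_k-p)\cdot h_k=b_k\cdot\zeta_k+O(\sqrt\omega\,\delta^2)$. Here $b_k$ is determined at the start of the frame, and $\|b_k\|\le C\sqrt\omega$. (Set $b_k=0$ if $k$ is not regular.) By Azuma's inequality and (16), outside a negligible event the partial sums of these terms are bounded in absolute value by

$$C\omega^{3/2}\delta\sqrt K+C\sqrt\omega\,K\delta^2=o(1). \tag{18}$$

The same bound applies to the partial sums of $h_k$, and to the sums of $\lambda_n\zeta_n$ over periods.

*Step 3: all indices are regular.* Suppose that $0,\dots,k-1$ are regular. Summing (17) gives

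$$B_k+\frac\kappa4\sum_{m<k}\|\Delta_m\|^2+\sum_{m<k}\big[U^*-U(x_m)+p\cdot G(x_m)\big]\le B_0+C\omega^3=o(\omega^4), \tag{19}$$

because $B_0\le\omega^4\|\Delta_0\|^2+C\omega^3$.

Take $p=q^*$. The point $x^*$ maximizes the concave function $U-q^*\cdot G$ over $V\cap\mathcal K$, so each bracket in (19) is non-negative. Thus $B_k=o(\omega^4)$. It follows that $\|\Delta_k\|=o(1)$ and $\|q_k-q^*\|^2=o(\omega)$, so $k$ is regular. By induction, all $k\le K$ are regular.

*Step 4: realized performance.* Apply (19) at $k=K$, first with $p=q^*$ and then with $p=0$. This gives

$$\sum_k\|\Delta_k\|^2\le C\omega^4,\qquad\sum_k(U^*-U(x_k))\le\omega^4.$$

By (10), $\sum_kg(x_k,Y_k)\le q_K/\eta$. With (18), this yields $\sum_kG_j(x_k)\le\omega^4$.

Let $\bar x$ be the average of $x_0,\dots,x_{K-1}$. Since $\omega^4/K\le\epsilon$, Jensen's inequality gives

$$U(\bar x)\ge U^*-\epsilon,\qquad G_j(\bar x)\le\epsilon. \tag{20}$$

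The two perturbations in each frame cancel, so the rates of the $3K$ periods have mean $\bar x$. Their mean square deviation from $\bar x$ is $O(\epsilon+\omega\delta^2)=O(\epsilon)$.

The start-up has bounded rates and measurements. It therefore contributes $O(T^{-1/2})$ to the time averages of $\lambda_n$ and $Z_n$. Outside a negligible event, the number of offered customers differs from $\int_0^T\lambda_n(t)\,dt$ by at most $\omega\sqrt T$. Hence $X=\bar x+O(\epsilon)$.

The time average of $Z_n$ over a period is $\lambda_nD_n(\lambda)+\lambda_n\zeta_n$. By (18), the second terms average to $O(1/K)$. Expand the first terms about $\bar x$. The linear parts cancel and the remainders average to $O(\epsilon)$, so

$$\frac1T\int_0^TZ_n(t)\,dt=\bar x_nD_n(\bar x)+O(\epsilon).$$

Thus $S=D(\bar x)+O(\epsilon)$. The theorem follows from (20), since $U$, $G$ and $D$ are Lipschitz on $\mathcal K$. □

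## 6 Limits of end-to-end control

### 6.1 The order of the error

**Proposition 1.** *Consider Example 1 with one flow, one link, $H_1=\log$, $V=[1/2,3]$ and $d_1=1$. Let $T\ge1$. Suppose a controller observes the whole network on $[0,T]$, does not know $c_1$, and produces a rate $\hat x$, for example its average rate $X$. Then for at least one $c_1\in\{2,\,2+T^{-1/2}\}$, the event*

$$\hat x\in\Lambda,\qquad U(\hat x)\ge U^*-\frac1{5\sqrt T},\qquad G(\hat x)\le\frac1{5\sqrt T}$$

*has probability at most $3/4$.*

*Proof.* The optimum is $x^*=c_1-1\le2$, and the event implies $|\hat x-x^*|\le2/(5\sqrt T)$. So the events for the two capacities are disjoint.

Reveal to the controller the entire Poisson process of potential service completions on $[0,T]$. Its law at the larger capacity has relative entropy at most $1/4$ with respect to its law at the smaller one. By Pinsker's inequality, the total variation distance is less than $1/2$. Hence the two probabilities sum to less than $3/2$. □

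### 6.2 Reciprocity characterizes balance

Formula (4) is correct for all $q$ exactly when (3) holds. We now show that, in the standard model of bandwidth sharing, requiring this for all mean job sizes forces a product form.

The state is a vector $m$ of non-negative integers. Class $n$ jobs arrive at rate $\lambda_n$ and depart at rate $\mu_n\phi_n(m)$, where $1/\mu_n$ is their mean size. We assume that the policy $\phi$ is bounded, that $\phi_n(m)>0$ exactly when $m_n>0$, and that $\inf_{m\ne0}\sum_n\phi_n(m)>0$. For small $\lambda$, the population is dominated by a stable M/M/1 queue, so the mean sojourn times $D_n(\lambda)$ are finite.

The policy is *balanced* if, for some positive function $\Phi$,

$$\phi_n(m)=\Phi(m-e_n)/\Phi(m)\quad\text{whenever }m_n>0.$$

Balanced policies are the insensitive ones [2].

**Theorem 3.** *A policy as above is balanced if and only if, for every $\mu>0$, $D(\lambda)$ is a gradient field on the set of sufficiently small $\lambda>0$.*

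*Proof.* Write $(\lambda/\mu)^m=\prod_n(\lambda_n/\mu_n)^{m_n}$. Under a balanced policy, the stationary distribution is proportional to $\Phi(m)(\lambda/\mu)^m$. So $D$ is a gradient, as in (7).

For the converse, set $\Phi(0)=1$ and $\Phi(m)=\Phi(m-e_n)/\phi_n(m)$, where $n$ is the first index with $m_n>0$. For any $n$ with $m_n>0$, put

$$b_n(m)=\Phi(m)\phi_n(m)-\Phi(m-e_n).$$

Suppose these defects do not all vanish. Let $k$ be the least value of $|m|$ at which one is non-zero.

Fix $\mu$ and let $M_j=\lambda_jD_j(\lambda)$. The function

$$h_j(m)=E_m\int_0^\sigma(Z_j(t)-M_j)\,dt$$

solves the Poisson equation $-\mathcal Ah_j(m)=m_j-M_j$, where $\mathcal A$ is the generator. By the M/M/1 domination, as $\lambda\to0$ it converges to $h_j^0(m)$, the mean integral of $Z_j$ in the system without arrivals.

Let $\nu(m)=\Phi(m)(\lambda/\mu)^m$ for $|m|\le k$, and $\nu(m)=0$ otherwise. Summing the Poisson equation against $\nu$ gives

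$$\sum_m\nu(m)(m_j-M_j)=\sum_m\sum_{n:\,m_n>0}\big[\nu(m)\mu_n\phi_n(m)-\nu(m-e_n)\lambda_n\big]\big[h_j(m)-h_j(m-e_n)\big].$$

The first bracket vanishes unless $|m|$ is $k$ or $k+1$. It equals $(\lambda/\mu)^m\mu_nb_n(m)$ in the first case, and is $O(\|\lambda\|^{k+1})$ in the second. Divide by $\sum_m\nu(m)$, which tends to $1$. In the variables $s_j=\log\lambda_j$, we get

$$\frac{\partial}{\partial s_j}\log\sum_m\nu(m)-M_j=\sum_{|m|=k}a_j(m)(\lambda/\mu)^m+o(\|\lambda\|^k), \tag{21}$$

where

$$a_j(m)=\sum_{n:\,m_n>0}\mu_nb_n(m)\big[h_j^0(m)-h_j^0(m-e_n)\big].$$

By hypothesis, the left side of (21) is a gradient field in $s$. Replace $\lambda$ by $t\lambda$, divide by $t^k$, and let $t\downarrow0$. A locally uniform limit of gradient fields is a gradient field, so the sum on the right is one. Comparing coefficients in its mixed derivatives gives, for every $\mu$,

$$a_j(m)\,m_l=a_l(m)\,m_j\quad\text{for all }j,l\text{ and }|m|=k. \tag{22}$$

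Fix $m$ with $|m|=k$ and a non-zero defect. By the construction of $\Phi$, we can relabel the classes so that $m_1,m_2>0$, $b_1(m)=0$ and $b_2(m)\ne0$. Let $m'$ be $m$ with its first coordinate set to $0$.

Let $\mu_1\to\infty$, so that class 1 leaves instantly. Then $h_1^0\to0$, and so $a_1(m)\to0$. Also, $h_2^0$ converges to its value with class 1 removed. By (22),

$$\sum_{n\ne1:\,m_n>0}\mu_nb_n(m)\big[h_2^0(m')-h_2^0(m'-e_n)\big]=0.$$

Now let $\mu_2\to\infty$. Since $h_2^0=O(1/\mu_2)$, the terms with $n\ne2$ vanish. With probability tending to one, all class 2 jobs leave before any other job. Hence

$$\mu_2\big[h_2^0(m')-h_2^0(m'-e_2)\big]\to m_2/\phi_2(m')>0.$$

This forces $b_2(m)=0$, a contradiction. □

### 6.3 A network where no end-to-end algorithm is optimal

Let two flows share an exponential server of rate $10$, with preemptive priority for flow 1. Take logarithmic utilities, $V=[1/2,4]^2$ and $d_1=1$. Here

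$$D_1=\frac1{10-x_1},\qquad D_2=\frac{10}{(10-x_1)(10-x_1-x_2)}.$$

If $d_2=1$, the optimum is $(4,4)$. If $d_2=1/4$, the problem is still strictly feasible, but every feasible point has $x_1<3.7$. Nothing that source 2 does affects the observations of source 1. So the rates of source 1 have the same law in both cases, and cannot be asymptotically optimal in both.

## 7 Examples of Section 3: Solutions

### 7.1 Example 1

The state lists, in order, the flows of the packets at each link. Let $\Lambda=\{\lambda>0:\lambda^{(\ell)}<c_\ell\text{ for all }\ell\}$. Condition (A1) is Kelly's product form [9, Chapter 3], in which $\Phi(z)$ has one factor $1/c_\ell$ for each packet at link $\ell$. Condition (A2) is proved in the Appendix.

Take $g_n=y_n-d_n$, and let $x^\circ$ be the vector of minimal rates. As $x\in V$ approaches the boundary of $\Lambda$, some delay (5) tends to infinity while $U$ stays bounded. This gives (B1). The delays are convex, so (B2) holds with $v=x^\circ$, and every Kuhn–Tucker point is optimal.

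Thus Theorem 1(ii) applies without strict concavity. Theorem 2 applies when all $H_n''<0$, for instance to logarithmic utilities.

In this example $u=-q$. In each frame, source $n$ sends at the rates $x_n$, $x_n-\delta q_n$ and $x_n+\delta q_n$ in turn. Denoting its three measurements by $Y_n$, $Y_n^{\rm low}$ and $Y_n^{\rm high}$, rule (10) becomes

$$x_n\leftarrow\Pi_{V_n}\Big(x_n+\gamma\Big[H_n'(x_n)-\frac{Y_n^{\rm high}-Y_n^{\rm low}}{2\delta}\Big]\Big),\qquad q_n\leftarrow[q_n+\eta(Y_n-d_n)]^+.$$

The difference quotient replaces the signaled field $W_{1,n}$ of [16, Section 7.2.2], and $Y_n$ replaces the field $W_{2,n}$. The links keep no variables.

### 7.2 Example 2

Start from the minimal rates again. Condition (B1) holds because $U\to-\infty$ at the boundary of $\Lambda$, and (B2) is vacuous.

Put $x_n=e^{s_n}$. Expanding (5) in geometric series writes $D_n$ as a sum of exponentials $e^{m\cdot s}$ with positive coefficients. The terms $m=0$ and $m=e_n$ are among them. The second derivative of $\log D_n$ in a direction $a$ is the variance of $m\cdot a$ under the corresponding weights. It is non-negative, and positive if $a_n\ne0$.

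Hence $U$ has a negative definite Hessian in $s$. Since $V$ is a box, the Kuhn–Tucker conditions are the same in $s$ as in $x$. So (6) has exactly one Kuhn–Tucker point, and Theorem 1(ii) applies. If this point is interior to $V$, the gradient vanishes there and the Hessian in $x$ is also negative definite. Then Theorem 2 applies as well.

*Remark.* Two other classical problems fit the model.

- In minimum delay routing [6], a source splits a fixed demand among several routes and has utility $-\sum_nx_ny_n$. Then $U=-\sum_\ell x^{(\ell)}/(c_\ell-x^{(\ell)})$ is concave. Theorem 1(ii) applies, given a stable initial split and a positive minimal rate on each route.
- In a loss network with fixed routes and exponential holding times of mean one [10], the state space is finite and $D_n$ is the exact acceptance probability. Theorem 1(i) applies to maximizing the revenue $\sum_nr_nx_nD_n(x)$ over $V$.

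## Appendix: Emptying time of a FIFO network

We verify (A2) for Example 1, using Bramson's theorem ([3]; see also [4, Chapter 5]). It concerns FIFO networks in which the mean service time depends only on the station and every station has load less than one. It states that there is $t_0$ such that every solution of the fluid model with unit initial mass is zero from time $t_0$ on.

Fix $\lambda\in\Lambda$ and the corresponding $t_0$. Take any rates $\lambda^r\to\lambda$ and initial states $z^r$ with $|z^r|\to\infty$. Construct the arrivals from fixed unit Poisson processes, run at speeds $\lambda_n^r$. Scale time and space by $|z^r|$.

The scaled arrival and service processes obey the functional strong law of large numbers, with the same limits as for the fixed rates $\lambda$. This is the only property of them used to show that fluid limits exist along subsequences and solve the fluid model ([5]; [4, Chapter 4]). Hence $|Z(t_0|z^r|)|/|z^r|\to0$ almost surely. The convergence also holds in mean, because $|Z|$ is bounded by $|z^r|$ plus the number of arrivals.

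The sequences were arbitrary. So there are a bounded neighborhood $O$ of $\lambda$ and a number $r_0$ such that

$$E_z|Z(t_0|z|)|\le|z|/2\quad\text{for all rates in }O\text{ and all }|z|\ge r_0.$$

Iterating this inequality shows that the mean time to reach $\{|z|<r_0\}$ from $z$ is at most $2t_0|z|$.

From that finite set, the network empties within one time unit with probability at least some $p>0$, uniformly on $O$. The mean population at the end of that unit is at most $r_0+C$. Repeating the attempt gives

$$E_z\sigma\le2t_0|z|+p^{-1}\big[1+2t_0(r_0+C)\big].$$

Finitely many such neighborhoods cover any compact subset of $\Lambda$, which proves (A2). □
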